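# The m-Best Task over Languages That Contain Their Unary Marginals Is Quasi-Polynomial or NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The m-best task asks for the $m$ smallest distinct costs of a graphical model, with a solution for each. We study it on arbitrary graphs, with evidence, when the cost functions come from a fixed finite language on a finite domain. We call a language *saturated* if its unary functions span all the one-variable min-marginals that it generates with weights of either sign. For every saturated language we prove that the task is either NP-hard or solvable in deterministic time quasi-polynomial in $m$ and the input size, and we give the criterion that separates the two cases. Consequently, for a class of functions closed under signed combination and marginalization, either finding one best solution is already NP-hard, or the m-best task is quasi-polynomial for every finite subclass. Under the Exponential Time Hypothesis, quasi-polynomial cannot be replaced by polynomial in the dichotomy, even on three values.

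## 1 Introduction

Applications of combinatorial optimization often need several good solutions. If solutions of equal cost are counted separately, Lawler's scheme [16] lists them efficiently whenever an optimum can be found under arbitrary evidence. Such a list may consist entirely of ties. The semiring formulation of Flerova, Rollon and Dechter [13] asks instead for the $m$ best *distinct* costs. They solve this task by bucket elimination in time exponential in the treewidth, and they leave its tractability as a subject for further study.

Our goal is to understand this tractability when the treewidth is unbounded and the cost functions are restricted instead. For $m=1$ the answer is known for every finite language [6, 14, 15, 17]. For larger $m$ the picture is different. Some models that are solved by a minimum cut become NP-hard, and some languages appear to be neither polynomial nor NP-hard.

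We classify all *saturated* languages, those in which every one-variable min-marginal is a linear combination of the unary functions already available. They include all languages of hard constraints and all languages that allow arbitrary unary costs. Any finite language can be made saturated by adding finitely many unary functions, although this may make its m-best task harder.

We show that a saturated language either has an NP-hard m-best task, or admits an algorithm running in time $2^{O(\log^4(mL))}$ on inputs of length $L$. The algorithm is the main contribution, and it rests on three facts:

- Every elimination message is a sum of unary functions, however dense the graph is.
- After conditioning on polylogarithmically many variables, each of the $m$ best costs is attained by a greedy solution.
- The greedy rules that produce this solution can be predicted with polylogarithmically many mistakes.

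We do not classify the languages that are not saturated.

Section 2 provides background and Section 3 states the dichotomy. Section 4 describes the algorithm, and Section 5 gives the lower bounds. We discuss related work in Section 6 and conclude in Section 7.

## 2 Background

### 2.1 Languages and the m-Best Task

Let $D$ be a finite domain. A *language* $\Gamma$ is a finite set of functions $\varphi:D^r\to\mathbb Z\cup\{\infty\}$, of any arities. It is fixed throughout, and constants may depend on it.

**Definition 1 (model).** A *model* over $\Gamma$ consists of variables $X_1,\dots,X_n$, evidence fixing some of them, and a list of terms. Each term applies a function of $\Gamma$ to a tuple of variables and has a nonnegative integer weight, written in binary. A *solution* is an assignment $x$ that agrees with the evidence and makes every applied function finite, including those of weight zero. Its *cost* $C(x)$ is the weighted sum of the terms. A *signed model* may have rational weights of either sign.

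**Definition 2 (m-best task).** Given a model of length $L$ and an integer $m$ in unary, return the $m$ smallest elements of $\{C(x): x\text{ is a solution}\}$, or all of them if there are fewer, with a solution for each.

NP-hardness refers to polynomial-time Turing reductions.

### 2.2 Definable Relations and Marginals

**Definition 3 (definable relation, marginal).** A nonempty relation is *definable* if it is the projection, onto a tuple of variables, of the set of optimal solutions of a signed model. A *marginal* is obtained by restricting the cost of a signed model to a definable relation consisting of solutions, and then minimizing out any number of variables.

Taking all weights zero shows that the solution set of a feasible model is definable. Adding models with disjoint auxiliary variables shows that nonempty conjunctions of definable relations are definable. In the same way, sums of marginals are marginals on the conjunction of their domains.

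A restriction to a definable relation can be imposed by adding its defining cost with a large factor. This has two consequences. The minimizers of a marginal form a definable relation. Also, on its domain and up to a constant, every marginal agrees with a function obtained by minimizing variables out of a single signed model.

### 2.3 Balanced Operations

**Definition 4 (balanced operation).** A map $o:D^r\to D$, $r\ge2$, is *idempotent* if $o(a,\dots,a)=a$, and *cyclic* if it is invariant under cyclic shifts of its arguments. A *balanced operation* of $\Gamma$ is a probability distribution on idempotent cyclic maps of one arity $r$ such that

$$\mathbb E\,\varphi\big(o(t^1,\dots,t^r)\big)=\frac1r\sum_{j=1}^r\varphi(t^j)$$

for all $\varphi\in\Gamma$ and all tuples $t^j$ of finite cost. Here $o$ acts coordinatewise.

We use two published results. The first is [14, Lemma 13 and Theorem 14], due to Kozik and Ochremiak [15]. We apply it to the language consisting of $\Gamma$, the constants, and the functions $-\varphi$, in which infinite values are kept infinite.

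**Theorem 1 ([14, 15]).** *If $\Gamma$ has no balanced operation, minimizing the cost of signed models with weights $\pm1$ is NP-hard. Otherwise $\Gamma$ has a balanced operation of every prime arity greater than $|D|$.*

**Theorem 2 ([6, 17]).** *Constraint satisfaction over a fixed finite set of relations preserved by an idempotent cyclic map is solvable in polynomial time.*

A balanced operation maps solutions to solutions and preserves every signed cost in expectation. Hence each map in its support sends optimal solutions to optimal solutions, and so preserves all definable relations. Applying the operation to minimizing extensions gives, for every marginal $f$,

$$\mathbb E\,f\big(o(t^1,\dots,t^r)\big)\le\frac1r\sum_j f(t^j).\tag{1}$$

## 3 A Dichotomy for the m-Best Task

### 3.1 Saturated and Tame Languages

For $B\subseteq D$, let $V(B)$ be the rational vector space of functions on $B$ spanned by the constant $1$ and the unary functions of $\Gamma$ that are finite on $B$. If $B'\subseteq B$, restriction maps $V(B)$ into $V(B')$.

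**Definition 5 (saturated language).** $\Gamma$ is *saturated* if, for every feasible signed model and every variable $X_i$, the function
$$a\mapsto\min\{C(x): x\text{ is a solution with }x_i=a\}$$
belongs to $V(B)$, where $B$ is the set of values that $X_i$ takes in solutions.

By Section 2.2, every unary marginal with domain $B$ then belongs to $V(B)$. Any language can be made saturated by repeatedly adding a missing marginal, scaled to integer values. The process ends because each step increases $\sum_B\dim V(B)$.

**Definition 6 (blocks, flat relation).** Let $S\subseteq D^{r}\times D$ have last projection $B$, and write $S(s)=\{a:(s,a)\in S\}$. View $S$ as a bipartite graph between tuples $s$ and values $a$. Its connected components partition $B$ into *blocks*. The relation is *flat* if
$$\min_{a\in S(s)}h(a)=\min_{a\in K}h(a)$$
for every $h\in V(B)$ and every nonempty $S(s)$, where $K$ is the block containing $S(s)$.

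Equivalently, $h$ has the same minimum on $S(s)$ and $S(s')$ whenever these sets meet. If $S$ is definable, so is the relation of lying in the same block, since walks of length $2|D|$ suffice to connect two values.

**Definition 7 (tame language).** $\Gamma$ is *tame* if it has a balanced operation and each of its finitely many definable binary relations is flat.

**Theorem 3 (dichotomy).** *Let $\Gamma$ be a finite saturated language. If $\Gamma$ is tame, its m-best task is solvable deterministically in time $2^{O(\log^4(mL))}$. Otherwise the task is NP-hard.*

The two parts are proved as Theorems 5 and 6.

*Example 1.* Take the Boolean constraint $x\le y$ and the unary cost $h(a)=a$. This language is saturated, and a minimum cut finds its best solution. The sets $S(0)=\{0,1\}$ and $S(1)=\{1\}$ meet, but $h$ has different minima on them. So the m-best task is NP-hard.

Call a possibly infinite class $\Delta$ of cost functions *closed* if it contains every function, scaled to integer values, that is obtained by minimizing variables out of a signed model over $\Delta$.

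**Corollary 1 (closed classes).** *If $\Delta$ is closed, then either finding one best solution is NP-hard for some finite subset of $\Delta$, or the m-best task of every finite subset is solvable in time $2^{O(\log^4(mL))}$.*

*Proof.* Suppose the first alternative fails. Since $\Delta$ is closed under negation, Theorem 1 gives every finite subset a balanced operation. Extend a given finite subset to a saturated $\Gamma\subseteq\Delta$. It suffices to show that every definable binary $S$ is flat.

Let $h$ be as in Definition 6, and put $\mu(a,b)=\min\{h(y):y\in S(a)\cap S(b)\}$. Up to scaling and a constant, $\mu$ agrees on its domain with a function of $\Delta$. Suppose $S(a)$ meets $S(b)$. Apply a balanced operation of that function to the two lists
$$(b,b),(a,a),\dots,(a,a)\qquad\text{and}\qquad(b,a),(a,b),(a,a),\dots,(a,a).$$
By cyclicity the images coincide, so $\mu(a,a)+\mu(b,b)=2\mu(a,b)$. Since $\mu(a,b)$ is at least each of $\mu(a,a)$ and $\mu(b,b)$, these two numbers are equal. □

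### 3.2 Messages of Tame Languages

Let $S$ be a relation with unary projections $B_1,\dots,B_r$. A function on $S$ is *linear* if it has the form $\sum_i h_i(x_i)$ with $h_i\in V(B_i)$.

**Theorem 4 (structure).** *If $\Gamma$ is saturated and tame, then every definable relation, of any arity, is flat, and every marginal is linear on its domain.*

The proof is in Appendix A.

## 4 An Elimination Algorithm for Tame Languages

Throughout this section $\Gamma$ is saturated and tame. By Theorem 2, we can test in polynomial time whether a partial assignment extends to a solution.

For each $B$, fix an integer-valued basis of $V(B)$, and let $q_B(a)$ be the vector of its values at $a$. Functions in $V(B)$ are then linear functionals of $q_B$. For a variable $X_i$ whose set of feasible values is $B_i$, write $q_i=q_{B_i}$, and put $q(x)=(q_1(x_1),q_2(x_2),\dots)$.

Flatness says that $q_B(S(s))$ and $q_B(K)$ have the same convex hull. In particular, **every vertex of this hull is attained by a value in $S(s)$.**

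The algorithm finds the least cost in every residue class modulo a number $p$. This is enough for the m-best task. Let $T$ be one of the $m$ best costs. The product of the differences between $T$ and all smaller costs is at most $2^{O(mL)}$. So one of the first $O(mL)$ primes divides none of these differences, and $T$ is the least cost in its class modulo that prime.

Until Section 4.5 we fix $p\ge 2$ and a cost $T$ that is least in its residue class.

### 4.1 Exchanges That Preserve the Residue

We fix a constant $\ell\ge2$ with the following property. Take any set of pairs $(\xi,\xi')$ of points of some $q_B(B)$. If $0$ lies in the convex hull of the differences $\xi'-\xi$, then some sequence of exactly $\ell$ of these pairs, with repetitions allowed, has differences summing to $0$. Such an $\ell$ exists because there are finitely many sets of pairs and the convex combinations can be taken rational. Put
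$$\tau=\lceil\ell\log_2p\rceil,\qquad k_p=2\ell\tau^2=O(\log^2p).$$

**Lemma 1 (exchange).** *Let $|I|\ge k_p$, and let $d_{i,a}$, for $i\in I$ and $a\in\mathbb Z_\ell$, be integers with $\sum_a d_{i,a}=0$ for each $i$. There are a nonempty $J\subseteq I$ and a map $\alpha:J\to\mathbb Z_\ell$ such that the $\ell$ numbers*
$$\sum_{i\in J}d_{i,\alpha(i)+b}\qquad(b\in\mathbb Z_\ell)$$
*are all divisible by $p$. These numbers sum to zero.*

*Proof.* Give each $i$ the vector $(d_{i,a})_a\in\mathbb Z_p^\ell$. The number of $\tau$-subsets of $I$ is at least
$$(k_p/\tau)^\tau=(2\ell\tau)^\tau>p^\ell\,\tau!\,(\ell-1)^\tau .$$
So more than $\tau!(\ell-1)^\tau$ of them have the same vector sum. By the sunflower lemma [11], some $\ell$ of these have all their pairwise intersections equal to one set. Removing that set leaves disjoint nonempty sets $J_a$, $a\in\mathbb Z_\ell$, with a common vector sum $v$.

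Let $J$ be their union, and let $\alpha=a$ on $J_a$. For every $b$, the displayed number is congruent to $\sum_a v_{a+b}=0$. Summing over $b$ uses each $d_{i,a}$ with $i\in J$ once, which gives zero. □

### 4.2 Conditioning on Few Variables

A *face* of a model is the set of minimizers of a linear function on its solution set.

**Lemma 2 (conditioning).** *One can add evidence on fewer than $k_p$ variables so that the resulting model has a face on which every solution costs $T$.*

*Proof.* Let $R$ be the solution set. Adding a large multiple of the function that defines a face $F$ gives two facts.

(a) The minimizers over $F$ of a linear function on $R$ form a face.

(b) For a linear $f$ on $R$ and a set $U$ of variables, the function $y\mapsto\min\{f(z):z\in F,\ z_U=y_U\}$ agrees on $F$ with a linear function on $R$ that involves only the variables in $U$. This uses Theorem 4.

Choose a smallest face $F$ containing a solution of cost $T$. By (a):

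$(*)$ If a linear function on $R$ attains its minimum over $F$ at a solution of cost $T$, it is constant on $F$.

Let $x\in F$ have cost $T$. Let $U$ be an inclusion-minimal set such that $C$ is constant on $\{y\in F:y_U=x_U\}$. That set is a face of the model conditioned on $x_U$, so it suffices to prove $|U|<k_p$. Suppose otherwise.

The cost $C$ is linear by Theorem 4. Consider the difference between the maximum and the minimum of $C$ over $\{z\in F:z_U=y_U\}$. By (b), applied to $C$ and $-C$, it agrees on $F$ with a linear function of $y$. It is nonnegative and vanishes at $x$, so by $(*)$ it vanishes on $F$. Therefore
$$C(y)=\sum_{i\in U}g_i(y_i)\quad\text{for all }y\in F,\qquad g_i\in V(B_i).\tag{2}$$

For $i\in U$, take the projection of $F$ onto $U$, with $i$ as its last coordinate. Let $K_i$ be the block of $x_i$, and let $P_i$ be the convex hull of $q_i(K_i)$. By the minimality of $U$ and (2), $g_i$ is not constant on $K_i$. So $P_i$ is not a single point. We claim:

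$(**)$ If $y\in F$ has cost $T$ and $y_i\in K_i$, then $q_i(y_i)$ is not a vertex of $P_i$.

Suppose it is a vertex, and let $h\in V(B_i)$ be minimized over $P_i$ only there. Consider the function on $F$ that sends $z$ to $h(z_i)$ minus the minimum of $h$ over the block of $z_i$. By flatness and (b), applied to $U\setminus\{i\}$, it agrees with a linear function on $R$. It is nonnegative and vanishes at $y$. By $(*)$, $h$ is constant on $K_i$, a contradiction.

By the choice of $\ell$, the point $q_i(x_i)$ is the average of $\ell$ vertices $\xi_{i,a}$ of $P_i$. By flatness, we can move any set of coordinates of $x_U$ to prescribed vertices, one coordinate at a time, while staying in the projection of $F$. Indeed, coordinate $i$ still has the value $x_i\in K_i$ when its turn comes.

Let $d_{i,a}$ be the change in $g_i$ when $q_i(x_i)$ is moved to $\xi_{i,a}$. It is an integer, being the difference of two costs, and $\sum_a d_{i,a}=0$. Lemma 1 and (2) now give $\ell$ solutions in $F$ whose costs are congruent to $T$ and have average $T$. Since $T$ is least in its class, they all cost $T$. Each has a coordinate moved to a vertex, contradicting $(**)$. □

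### 4.3 Levels and Strategies

We next arrange a conditioned model into a constant number of levels.

For each variable $X_i$ and each definable equivalence relation $\theta$ on $B_i$ other than equality, add a *copy*: a new variable whose only constraint is that it be $\theta$-related to $X_i$. The relation associated with $X_i$ itself is equality. The *level* of a variable is the number of classes of its relation, so it is at most $|D|$. Sort all variables by increasing level and rename them $X_1,\dots,X_N$. Here $N=O(n)$, and the set of costs is unchanged.

The *blocks of $X_i$* are the blocks of the projection of the solution set onto $X_1,\dots,X_i$. They can be computed by feasibility tests on two copies of the model that share $X_1,\dots,X_{i-1}$. The *cell* of a value is the convex hull of the image of its block under $q_i$. We use two properties.

**(P1)** The feasible next values after a feasible prefix $x_1,\dots,x_{i-1}$ lie in one block, and they attain every vertex of its cell.

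**(P2)** The cell of $x_i$ is determined by $q_i(x_i)$. It is also determined by $q_1(x_1),\dots,q_{i-1}(x_{i-1})$.

Property (P1) is flatness. For (P2), take $h\in V(B_i)$. The minimum of $h$ over the block of $x_i$ is a marginal as a function of $x_i$. By flatness it is also a marginal as a function of the prefix. By Theorem 4 it is linear in both cases, and these minima determine the cell.

Each block of a variable is a union of classes of its relation $\theta$. Call the variable *passive* if its blocks are exactly these classes, and *active* otherwise. The blocks of an active variable form a definable equivalence relation with fewer classes than $\theta$. That relation has its own copy, at a lower level. Hence:

**(P3)** The block of an active variable is determined by the values at lower levels.

**Definition 8 (strategy).** A *strategy* for $X_i$ is a function in $V(B_i)$ that takes distinct values on distinct points of $q_i(B_i)$. In each cell it *selects* the vertex that minimizes it. A solution $x$ *follows* the strategy if $q_i(x_i)$ is the selected vertex of the cell of $x_i$.

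Only the order induced by a strategy matters, so we may use a fixed finite set of strategies. Give each passive variable an arbitrary default strategy. A solution $x$ is *extreme* if it follows the defaults and, for each active variable, $q_i(x_i)$ is a vertex of its cell.

**Lemma 3 (extreme solutions).** *If all solutions on some face cost $T$, there is an extreme solution of cost $T$.*

*Proof.* Let the linear function $f$ define the face, and choose $x$ in the face with $q(x)$ lexicographically least. By Theorem 4, the marginal of $f$ on $X_1,\dots,X_i$ is a function of the first $i-1$ values plus some $h(x_i)$. So among the values that can follow $x_1,\dots,x_{i-1}$, the point $q_i(x_i)$ is the lexicographically least minimizer of $h$. By (P1) it is a vertex of the cell.

A passive copy can be changed within its block without affecting any other variable, so we make it follow its default. A passive original variable has singleton blocks and follows every strategy. □

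Fix a level $t$ and strategies for all higher levels. Call a solution *compliant* if it follows these strategies and the defaults at level $t$.

**Lemma 4 (elimination).** *There are linear functionals $w_i$ and a function $G$ of the values below level $t$ such that every compliant solution satisfies*
$$C(x)=G(x)+\sum_{i\text{ active at level }t}w_i\big(q_i(x_i)\big).\tag{3}$$
*Given feasible values below level $t$, and for each active variable of level $t$ a vertex of the cell that these values determine, a compliant solution realizing them can be found in polynomial time.*

*Proof.* The cost is linear. Suppose $x$ follows a strategy $\sigma$ at $X_j$, and let $K$ be the block of $x_j$. For $h\in V(B_j)$ and small $\varepsilon>0$,
$$h(x_j)=\frac1\varepsilon\Big(\min_K(\sigma+\varepsilon h)-\min_K\sigma\Big).$$
As in the proof of (P2), the right side is a linear function of $x_1,\dots,x_{j-1}$. Substitute it for the term of $X_j$, going from the last variable to the first, at every variable above level $t$ and every passive variable of level $t$. This gives (3).

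For the second statement, assign the remaining variables in order, using (P1), (P3) and feasibility tests. □

If $\xi,\xi'$ are vertices of one cell, Lemma 4 constructs two solutions whose costs differ by $w_i(\xi')-w_i(\xi)$. So this difference is an integer and can be computed in polynomial time.

*Example 2.* Suppose a variable takes values $(x,y,z)\in\{0,1\}^3$, shares $x$ and $y$ with other variables, and has cost $z(1+x+y)$. Suppose its space $V$ is spanned by $1$, $x$, $y$ and this cost. Once $x$ and $y$ are known, the cell is a segment with ends $z=0$ and $z=1$. A strategy selects the same end in all four cells, so the message it sends is linear in $x$ and $y$.

The rule "take $z=1$ exactly when $x=y=1$" would send the message $3xy$, and it is not a strategy. What rules it out is that three moves of cost $+1$ from $(0,0,0)$ cancel one move of cost $-3$ from $(1,1,1)$. The next section exploits such cancellations.

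### 4.4 Predicting the Strategies of a Level

For an active variable $X_i$ of level $t$, let $A_i$ be the set of vertices of its cells. By (P2), each point of $A_i$ is a vertex of exactly one cell. A *pattern* assigns a point $\xi_i\in A_i$ to each variable in some set $I$ of these active variables.

A pattern is *forbidden* if there are vertices $\xi_i'$ of the same cells such that
$$\delta=\sum_{i\in I}\big(w_i(\xi'_i)-w_i(\xi_i)\big)$$
is divisible by $p$ and the vector $\big(\delta,(\xi_i'-\xi_i)_{i\in I}\big)$ is lexicographically negative. The indices are listed in increasing order. Every extension of a forbidden pattern is forbidden.

The following argument adapts the shattered-set potential of Alon, Hanneke, Holzman and Moran [1].

**Lemma 5 (prediction).** *In time $N^{O(k_p\log N)}\operatorname{poly}(L)$ one can compute a list of strategy assignments for the active variables of level $t$ with the following property. For every pattern on all these variables that is not forbidden, some assignment in the list selects all its points.*

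*Proof.* Call $O\subseteq A_i$ an *obstacle* if no strategy selects all its points. Sets of size at most one are not obstacles. A *box* is a set $I$ of variables with an obstacle $O_i$ for each $i\in I$. Given a pattern $\pi$ on other variables, the box is *alive* if $\pi\cup\rho$ is not forbidden for any $\rho\in\prod_{i\in I}O_i$.

*Alive boxes have fewer than $k_p$ variables.* Let $O_i$ be an obstacle. Consider the strict inequalities $\sigma(\xi'-\xi)>0$, where $\xi\in O_i$ and $\xi'\ne\xi$ is a vertex of the same cell. They have no common solution $\sigma$, since a solution could be perturbed to a strategy. By Gordan's theorem, $0$ lies in the convex hull of these differences. So there are $\ell$ such pairs $(\xi_{i,a},\xi'_{i,a})$ whose differences sum to zero.

If $|I|\ge k_p$, apply Lemma 1 to $d_{i,a}=w_i(\xi'_{i,a})-w_i(\xi_{i,a})$. For each $b$, replace $\xi_{i,\alpha(i)+b}$ by $\xi'_{i,\alpha(i)+b}$ for all $i\in J$. Each of these $\ell$ replacements has $\delta$ divisible by $p$. Their change vectors are nonzero and sum to zero, so one is lexicographically negative. The pattern from which it starts is forbidden, and the box is not alive.

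*The predictor.* Number the active variables of the level $1,2,\dots$ and process them in order. Keep a pattern $\pi$ of recorded points, initially empty and never forbidden. Let $\Phi_i(\pi)$ count the boxes on the variables $i,i+1,\dots$ that are alive given $\pi$. The empty box is alive, so $\Phi_i(\pi)\ge1$.

Put $\eta=1/(2|D|)$, and call $\xi\in A_i$ *likely* if
$$\Phi_{i+1}\big(\pi\cup\{i\mapsto\xi\}\big)>(1-\eta)\,\Phi_i(\pi).$$

We claim that the set $O$ of likely points is not an obstacle. For each $\xi\in O$, the boxes counted on the left are among those counted by $\Phi_i(\pi)$. Since $|O|\le|D|$, more than $\Phi_i(\pi)/2$ boxes are counted for every $\xi\in O$ at once. None of them contains $i$. If $O$ were an obstacle, adding $(i,O)$ to each would give equally many new boxes counted by $\Phi_i(\pi)$, which is impossible.

At variable $i$ we therefore branch as follows.

- In one branch, take a strategy that selects all likely points, and leave $\pi$ unchanged.
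- For each point $\xi$ that is not likely and whose addition leaves $\pi$ not forbidden, take a strategy that selects $\xi$, and record $\xi$ in $\pi$.

Every full pattern that is not forbidden is selected along some branch.

*Running time.* The potential starts at no more than $(2^{|D|}N+1)^{k_p}$, never increases, and stays at least $1$. It shrinks by a factor of $1-\eta$ or better whenever a point is recorded. Hence each branch records $O(k_p\log N)$ points, and there are $N^{O(k_p\log N)}$ branches.

The potential is computed by enumerating the boxes with fewer than $k_p$ variables. Each pattern tested has $O(k_p\log N)$ points, so exhaustive search decides whether it is forbidden within the stated time. □

### 4.5 The Algorithm and Its Complexity

**Algorithm 1** *tame-m-opt*

```
Input:  A model of length L over a saturated tame language; an integer m.
Output: The m smallest distinct costs, with a solution for each.
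1: for each of the first O(mL) primes p do
2:   for each feasible assignment to fewer than k_p variables do
3:     Add it as evidence. Add the copies, compute the blocks,
       and fix the default strategies.
4:     Backward: for t = |D| down to 1, branch over the list of
       Lemma 5 for level t, given the strategies of higher levels.
5:     Forward: in each branch, build a solution that follows all
       the strategies, and store it with its cost.
6: Return the m smallest distinct stored costs, with their solutions.
```

**Theorem 5 (correctness and complexity of *tame-m-opt*).** *For a saturated tame language, Algorithm 1 solves the m-best task in time $2^{O(\log^4(mL))}$.*

*Proof.* Every stored assignment is a solution, so it suffices to show that each of the $m$ best costs $T$ is stored. Take a prime $p$ for which $T$ is least in its class, and the evidence given by Lemma 2. By Lemma 3 there is an extreme solution of cost $T$. Choose one, $x$, with $q(x)$ lexicographically least.

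Suppose $x$ follows the strategies chosen above level $t$. We claim that its pattern on the active variables of level $t$ is not forbidden. Otherwise Lemma 4 realizes the replacement as a compliant solution $y$ that agrees with $x$ below level $t$. This solution is extreme. By (3), $C(y)\equiv T\pmod p$ and $C(y)\le T$, so $C(y)=T$.

The first active variable that changes therefore receives a lexicographically smaller point. All earlier variables keep their points; for the passive ones this follows from (P2). Thus $q(y)$ precedes $q(x)$, contradicting the choice of $x$.

By Lemma 5 and downward induction on $t$, the solution $x$ follows all the strategies of some branch. By (P2), any two solutions that follow the same strategies have the same vector $q$. Since the cost is linear, the solution built in that branch costs $T$.

Finally, the primes are polynomial in $mL$, so $k_p=O(\log^2(mL))$. There are $(n|D|+1)^{O(k_p)}$ choices of evidence and at most $|D|$ levels. Each level contributes a factor $N^{O(k_p\log N)}\operatorname{poly}(L)$, with $N=O(L)$. □

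## 5 Lower Bounds

### 5.1 Languages That Are Not Tame

**Theorem 6 (hardness).** *If $\Gamma$ is saturated and not tame, its m-best task is NP-hard.*

The proof is in Appendix B.

### 5.2 A Tame Language That Needs Quasi-Polynomial Time

Let $D=\{0,1,2\}$. Let $\Gamma_3$ consist of the unary cost $c(a)=a$ and the binary hard constraint "not both values are $1$".

**Theorem 7 (polynomial time does not suffice).** *$\Gamma_3$ is saturated and tame. Its m-best task is solvable in time $n^{\log_2m}\operatorname{poly}(L,m)$. Under the Exponential Time Hypothesis (ETH), it is not solvable in time $f(m)\,L^{o(\log m)}$ for any computable $f$.*

*Proof.* A variable without evidence can always be changed to $0$ or to $2$. Hence every function in Definition 5 is affine, and $\Gamma_3$ is saturated.

For the same reason, a definable binary relation either is an equality relation, or has a singleton last projection, or has $\{0,2\}\subseteq S(a)$ for every nonempty $S(a)$. In each case it is flat.

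For a balanced operation, send each unordered pair $a\ne b$ to $2$ with probability $(a+b)/4$, and to $0$ otherwise. This preserves $c$ in expectation. It preserves the constraint because the output is $1$ only when both inputs are $1$.

*Upper bound.* Let $T$ be one of the $m$ best costs. Take a solution of cost $T$ in which the set $U$ of non-evidence variables with value $1$ is smallest. Suppose two different subsets of $U$ have equal total weight. Remove their common part, raise one to $2$, and lower the other to $0$. This keeps the cost and shrinks $U$, a contradiction.

So lowering subsets of $U$ to $0$ gives $2^{|U|}$ distinct costs, all at most $T$. Hence $|U|\le\log_2m$. Try every feasible $U$ of this size. The remaining variables choose independently from $\{0,2\}$, and dynamic programming finds the $m$ best costs for each $U$.

*Lower bound.* Consider a graph on $n$ vertices partitioned into $k$ classes. Under ETH, no $f(k)n^{o(k)}$-time algorithm decides whether it has an independent set with one vertex in each class [9, Chapter 14].

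Put the hard constraint on every edge. Give each vertex in class $j$ the cost $c$ with weight $H+2^{j-1}$, where $H=k2^k$. Let $T=kH+2^k-1$. If $n_j$ is the sum of the values in class $j$, the cost is $\sum_jn_j(H+2^{j-1})$.

This cost exceeds $T$ when $\sum_j n_j>k$, and is less than $kH$ when $\sum_j n_j<k$. So it equals $T$ exactly when $\sum_j n_j=k$ and $\sum_jn_j2^{j-1}=2^k-1$. The only way to write $2^k-1$ as a sum of $k$ powers of two is its binary expansion, so every $n_j$ equals $1$.

Thus $T$ is a cost exactly when the independent set exists. Costs are nonnegative integers, so the m-best task with $m=T+1=2^{O(k)}$ decides this. □

## 6 Related Work

**Earlier m-best schemes.** Lawler [16] counts tied solutions separately. So do Eppstein and Kurz [10], who treat graphs of bounded treewidth. The distinct-cost task is that of Flerova, Rollon and Dechter [13]. For integer costs, its combination operator is the Boolean top-$k$ convolution studied by Bringmann and Nakos [5]. Brafman et al. [3] study the related problem of finding the next solution. None of these works classifies the distinct-cost task by language.

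**Earlier dichotomies.** The case $m=1$ is settled by Kolmogorov, Krokhin and Rolínek [14], together with [6, 15, 17].

The closest result to ours is the dichotomy of Bulatov and Marx [7] for hard constraints with a prescribed number of occurrences of every value. It extends the Boolean case in [8]. Their setting corresponds to having all unary costs available, with small weights. There the tractable problems decompose into independent components and are solved in polynomial time, which is stronger than our bound in that special case.

Theorem 3 also covers costs of higher arity, values that no cost distinguishes, and values whose cost vectors lie between those of others. Theorem 7 shows that, under ETH, a polynomial bound does not survive this generality.

Brakensiek, Gopi and Guruswami [4] proved quasi-polynomial lower bounds under ETH for Boolean constraint problems with a global congruence. That paper does not give matching algorithms for those cases.

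**Techniques.** The use of sunflowers to find disjoint sets with equal sums, as in Lemma 1, goes back to Erdős and Sárközy [12]. The potential in Lemma 5 comes from the disambiguation of partial concept classes in [1]; here obstacles take the place of pairs of labels. Cyclic operations were developed for constraint satisfaction by Barto and Kozik [2].

## 7 Conclusions

For every finite saturated language, the m-best task on arbitrary graphs is either NP-hard or quasi-polynomial. On the easy side all messages are sums of unary functions, and each required cost is reached by conditioning on few variables and correcting few predictions.

Two questions remain open. The first is the classification without saturation. Our algorithm applies to every language contained in a saturated tame one, but the hardness proof needs the marginals to be available as costs. The second is to determine which tame languages are polynomial, and to narrow the gap between the exponents in Theorems 5 and 7.

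## A Proof of Theorem 4

**Step 1. If $f$ and $-f$ are both marginals on $S$, then $f$ is linear.**

We use induction on the arity. Arity one is saturation. For larger arity, view $S$ as a bipartite graph as in Definition 6.

Take a closed walk with edges $(s_j,a_j)$ and $(s_{j+1},a_j)$, where the indices are cyclic. By repeating the pair $(s_1,a_1)$, we may assume that the number of pairs is a prime $r>|D|$. This adds the same amount to both sums below. A cyclic map has the same value on the lists $((s_j,a_j))_j$ and $((s_{j+1},a_j))_j$. Inequality (1) holds for both $f$ and $-f$, so it is an equality. Therefore
$$\sum_jf(s_j,a_j)=\sum_jf(s_{j+1},a_j).$$

Since this holds for all closed walks, $f(s,a)=G(s)+h(a)$ for some functions $G$ and $h$. Shift constants so that $h$ has maximum $0$ on each block. Then $h(a)$ is the minimum, over walks $a=a_0,s_1,a_1,\dots,s_{|D|},a_{|D|}$, of
$$\sum_j\big(f(s_j,a_{j-1})-f(s_j,a_j)\big)=h(a)-h(a_{|D|}).$$
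So $h$ is a unary marginal and belongs to $V(B)$. Consequently $G=f-h$ and $-G$ are marginals, up to constants, on the projection of $S$ that omits the last coordinate. By induction $G$ is linear.

**Step 2. Let $\mu\ge0$ be a binary marginal on $S$, and let $(a,b)\in S$. If $\mu$ has a zero in row $a$ and a zero in column $b$, then $\mu(a,b)=0$.**

Restrict the second variable to $B=S(a)$, which contains $b$. The function $g(y)=\mu(a,y)$ belongs to $V(B)$ and has minimum $0$. Put
$$\rho(x)=\min_y\big(\mu(x,y)-g(y)\big),\qquad \nu(x,y)=\mu(x,y)-g(y)-\rho(x).$$
By saturation, $g$ and $\rho$ are combinations of a constant and unary functions of $\Gamma$. So the zero set $Z$ of the nonnegative function $\nu$ is definable.

Every nonempty row meets $Z$, and $Z(a)=B$. Hence $Z$ has the single block $B$. Choose $a'$ with $\mu(a',b)=0$. Since $Z$ is flat, some $y\in Z(a')$ has $g(y)=0$. Then
$$0\le\mu(a',y)=\rho(a')\le\mu(a',b)-g(b)=-\mu(a,b).$$

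**Step 3. Let $\mu\ge0$ be a marginal on $S$, and let $s\in S$. If for each $i$ some zero of $\mu$ has $i$-th coordinate $s_i$, then $\mu(s)=0$.**

We use induction on the arity; arity one is immediate. For each $i>1$, apply Step 2 to the marginal of $\mu$ on the coordinates $1$ and $i$. It gives a zero of $\mu$ that agrees with $s$ on both. Fix the first coordinate to $s_1$ and apply the induction hypothesis.

**Step 4. Every definable relation $S$ is flat.**

Suppose $S(s)$ meets $S(s')$, and let $h_0$ be the minimum of $h$ on $S(s')$. Let $S'$ be $S$ with its last coordinate restricted to $S(s')$, and put
$$\mu(x)=\min_{y\in S'(x)}h(y)-h_0\ \ge0 .$$
The tuple $s$ lies in the domain of $\mu$.

Project $S'$ onto coordinate $i$ and the last coordinate. In this binary relation, $s_i$ and $s'_i$ have a common neighbour. By binary flatness, $s_i$ has a neighbour $y$ with $h(y)=h_0$. So some zero of $\mu$ has $i$-th coordinate $s_i$.

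Step 3 gives $\mu(s)=0$, and hence $\min_{S(s)}h\le\min_{S(s')}h$. The reverse inequality follows by symmetry.

**Step 5. Every marginal is linear.**

By Step 1, a signed cost is linear on any definable relation consisting of solutions. It remains to show that minimizing out one variable preserves linearity.

Minimizing $G(s)+h(a)$ over $a\in S(s)$ gives $G(s)+\psi(s)$, where $\psi(s)=\min_{S(s)}h$. Let $\bar h(a)$ be the minimum of $h$ over the block of $a$. It is a unary marginal, so $\bar h\in V(B)$. By Step 4, $\psi(s)=\bar h(a)$ for every $a\in S(s)$. So $\psi$ and $-\psi$ are both marginals, up to constants, and $\psi$ is linear by Step 1. □

## B Proof of Theorem 6

**Prescribing several sums.** Fix finitely many definable relations and finitely many rational weights. Consider constraints that use these relations, together with a constant number of signed sums of terms with these weights. We claim that an algorithm for the m-best task can decide whether some solution gives the sums prescribed values.

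Replace each constraint by its defining model, with fresh auxiliary variables. The constraints hold exactly when the total cost of these models can equal the sum of their optima. This is one more prescribed sum.

Clear denominators, and split each sum into its terms of positive and of negative weight. We obtain a constant number of integer-valued sums $C_0,\dots,C_{e-1}$ with nonnegative weights. All are bounded in absolute value by a polynomial $W$. The single cost $\sum_j(2W+1)^jC_j$ determines every $C_j$ and takes at most $m=(2W+1)^e$ values. The m-best task lists all of them, which proves the claim.

**No balanced operation.** In this case the claim lets us minimize signed models with weights $\pm1$, by trying each of the polynomially many possible costs. This is NP-hard by Theorem 1.

**A binary relation that is not flat.** Let $S$ and $h$ violate flatness. Restrict $S$ to a connected component on which $\psi(x)=\min_{S(x)}h$ is not constant. The restriction is definable. By saturation,
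$$g=\max\psi-\psi$$
is a combination of a constant and unary functions of $\Gamma$. It is nonnegative. By connectedness, some $b$ with $g(b)>0$ shares a neighbour with a zero of $g$.

Put $Y=S(b)$. Among the elements of $Y$ adjacent to a zero of $g$, let $y_0$ minimize $h$, and let $a$ be such a zero. Put $B=\{x:(x,y_0)\in S\}$, which contains $a$ and $b$. For $x,x'\in B$ define
$$\gamma(x,x')=h(y_0)-\min\{h(y):y\in Y\cap S(x)\cap S(x')\}.$$
This function has three properties.

- We have $0\le\gamma(x,x')\le\min\{\gamma(x,x),\gamma(x',x')\}$.
- If $g(x)=0$, then $\gamma(x,x)=0$, by the choice of $y_0$.
- We have $\gamma(b,b)=h(y_0)-\psi(b)\ge\psi(a)-\psi(b)>0$.

Let $\kappa>0$ be the maximum of $\gamma(x,x)/g(x)^2$ over all $x\in B$ with $g(x)>0$. Among the maximizers choose $x^*$ with the largest value of $g$, and call this value $g^*$. Then
$$\gamma(x,x')\le\sqrt{\gamma(x,x)\,\gamma(x',x')}\le\kappa\,g(x)g(x').\tag{4}$$

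We reduce from Clique. Given a graph and an integer $k$, let $E$ be the set of ordered pairs of vertices that are adjacent or equal. Introduce a variable $x_u\in B$ for each vertex $u$. For each $(u,v)\in E$, introduce a variable $y_{uv}\in Y$ with the constraints $S(x_u,y_{uv})$ and $S(x_v,y_{uv})$. Prescribe
$$\sum_ug(x_u)=kg^*,\qquad\sum_{(u,v)\in E}\big(h(y_0)-h(y_{uv})\big)=\kappa\,(kg^*)^2 .$$

If there is a $k$-clique, assign $x^*$ to its vertices and $a$ to the others, and choose each $y_{uv}$ to minimize $h$. Both equations hold.

Conversely, suppose both equations hold. By (4),
$$\kappa(kg^*)^2\le\sum_{(u,v)\in E}\gamma(x_u,x_v)\le\kappa\sum_{(u,v)\in E}g(x_u)g(x_v)\le\kappa(kg^*)^2 .$$
Equality in the last step shows that the vertices with $g(x_u)>0$ form a clique. Equality for the pairs $(u,u)$ shows that each such $x_u$ attains $\kappa$, so $g(x_u)\le g^*$. By the first equation, the clique has at least $k$ vertices. □
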